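# So Long Sucker: Two-Player Endgames with All Four Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two players remain in *So Long Sucker*, chips of the eliminated players may still be in play. De Carufel and Jerade determined the winner when there are no such chips, and left the three-color and four-color endgames open. We settle both on boards with at least as many piles as chips, which includes the game with unlimited piles. The active player wins if and only if they can meet one of two explicit numerical conditions within their current round. This can be decided in time polynomial in the number of chips. Under De Carufel and Jerade's rules, with hands and piles described by binary numbers, deciding the winner is NP-hard already for three colors.

## 1 So Long Sucker with Neutral Chips: An Introduction

So Long Sucker is a four-player game of Hausner, Nash, Shapley and Shubik [3]. It was designed around bargaining and betrayal, and it has recently served as a test case for reinforcement learning [5]. Once two players are eliminated, bargaining stops mattering and one can ask who wins.

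De Carufel and Jerade [1] (see also the thesis [4]) answered this question when all remaining chips have the colors of the two survivors, Blue and Red. Suppose Blue is to play and holds $m_b$ blue chips, while Red holds $n_r$ red chips. Among the piles with at least two chips, let the $\beta_i$ be those with a blue top and the $\rho_i$ those with a red top. Their main theorem says that Blue wins if and only if
$$m_b>0\quad\text{and}\quad\Big(n_r=0\ \text{ or }\ m_b+\sum_i|\beta_i|_b>n_r+\sum_i|\rho_i|_r-\max_i|\rho_i|_r\Big),\tag{1}$$
where $|\pi|_x$ counts the chips of color $x$ in $\pi$. They propose the two-player endgames with three and four colors as the next problems. We know of no earlier solution to either.

We solve both, provided the board does not run out of piles. The criterion reduces to (1) for two colors. From [1] we take the division of play into rounds, much of the vocabulary, and the idea of capturing one's own piles and then covering a pile of the opponent. The additional colors bring a new contest, in which one player needs piles on which to make threats and the other tries to destroy those piles.

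The rest of this section gives the rules and an example. Section 2 states the criterion, and Sections 3 to 5 construct the strategies. Section 6 proves the final theorem and the two complexity results.

### 1.1 Setup

The players $\mathscr B$ and $\mathscr R$ have the *live* colors $b$ and $r$. Green and yellow are *neutral*. A player denoted by $\mathscr X,\mathscr Y,\mathscr A,\mathscr D$ has color $x,y,a,d$, respectively. For a given player, a chip of their own color is a *guard*, and a chip of the opponent's color is a *hostage*.

The board has $k$ piles, some of which may be empty. No two adjacent chips in a pile have the same color. An *$x$-pile* has an $x$ chip on top. It is an *$x$-singleton* if it has one chip, and *long* otherwise. A *state* consists of the piles and the two hands.

Let $N$ be the number of chips in play. **Throughout, we assume $k\ge N$.** Thus a player who holds a chip always has an empty pile available.

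### 1.2 The Rules for Two Players

The active player must put a chip from their hand on a pile, and loses if they have none. The next step depends on that pile.

* If its top two chips have the same live color, the player of that color *captures* it. They discard one of its chips, take the others, and become active.
* If its top two chips have the same neutral color, the whole pile is discarded. This is a *neutral capture*.
* Otherwise, the player who does not own its highest live chip becomes active. If it has no live chip, the player who just moved chooses who is active.

A player may discard or donate a non-guard at any time. Deals are not binding, so we ignore them.

Two conventions exist for the move after a neutral capture. Under the *Special Rule* of [1], each neutral color has a fixed *heir* among the survivors, determined by the earlier eliminations, and the heir becomes active. Under the *rebound rule*, used in [5] and in the first version of [1], the player who made the capture stays active.

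We treat both at once. A neutral color is *sharp* for a player if their captures in that color make the opponent active. It is *blunt* for that player otherwise. Any fixed assignment of these labels is allowed.

### 1.3 Example

The board is empty, $\mathscr B$ holds four guards, and $\mathscr R$ holds five green chips. Each plays on an empty pile, $\mathscr B$ first. Then $\mathscr B$ puts a guard on the green chip and threatens to capture that pile.

If green is sharp for $\mathscr R$, two green chips destroy the pile and return the move. Then $\mathscr B$ has no pile for an immediate second threat. If green is blunt, every two-chip defense leaves such a pile. Section 6.1 shows that $\mathscr R$ wins the first game and $\mathscr B$ wins the second.

## 2 Endgame Situations with Two Players and Four Colors

A *pass* is a placement that makes the opponent active. A *round* is a sequence of moves by one player that ends with a pass.

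**Lemma 2.1 (Next Active Player).** *Let $\mathscr X$ be active, with opponent $\mathscr Y$. The passes are the following placements:*

1. *a guard on a pile that is not an $x$-pile;*
2. *a hostage on a $y$-pile;*
3. *a neutral capture in a color that is sharp for $\mathscr X$;*
4. *a neutral chip, without capture, on a pile whose highest live chip is $x$ or, if $\mathscr X$ wishes, on a pile with no live chip.*

*All other moves keep the turn.*

*Proof.* Apply the rules of Section 1.2 to each kind of chip, with and without a capture. ∎

A discard or donation by the inactive player takes no option away from the active player. The latter can ignore it, and then treat it as the first move of the opponent's next round. We therefore assume that only the active player acts.

Our strategies make finitely many donations, so play is finite. Indeed, captures and discards remove chips from play, and all other placements remove chips from the hands. To prove that such a strategy wins, it suffices to show that it can always complete its round.

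The *size* and *weight* of a hand are
$$T=\#\text{guards}+\#\text{neutral chips},\qquad W=2\cdot\#\text{guards}+\#\text{neutral chips}.$$
When a player captures a pile with their own guard, the net effect is that they receive all but one of the chips that were in it.

**Definition 2.2 (Crediting and Collecting).** The *standard discard* of $\mathscr X$ from a pile is the first available of the following: a hostage, a chip blunt for $\mathscr X$, a chip sharp for $\mathscr X$, a guard. Ties are broken in a fixed way.

To *credit* an $x$-pile is to empty it and give its chips, less the standard discard, to $\mathscr X$. We write $P^{\mathcal U}$ for the state $P$ with the piles of a set $\mathcal U$ credited.

A player $\mathscr X$ with a guard *collects* by capturing all long $x$-piles, with any discards. A player without a guard collects by doing nothing. The collection is *standard* if all its discards are.

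The standard discard maximizes both $T$ and $W$. Crediting a singleton yields nothing, and crediting a long pile yields at least one guard.

**Definition 2.3 (Strong and Weak).** Fix a state, a player $\mathscr A$ (the attacker), and their opponent $\mathscr D$ (the defender). Whenever these roles are fixed, sharp and blunt refer to $\mathscr D$. A *base* is a nonempty pile that is not an $a$-singleton. Define the following parameters.

* $\tau=T_{\mathscr D}-T_{\mathscr A}+1$ and $\lambda=W_{\mathscr A}-W_{\mathscr D}-2$.
* $s$ is the number of bases plus the number of hostages held by $\mathscr A$.
* $\nu$ is $\lambda$ plus the number of $a$-singletons.
* $f$ is the number of *fragile* piles. These are the piles with a sharp top and, if $\mathscr D$ holds a guard, the $d$-piles.
* $\mathscr A$ holds $p$ neutral chips, of which $p_c$ have color $c$ and $j$ are blunt.
* $\mathscr D$ holds $q$ neutral chips, of which $\kappa$ are sharp. Of these sharp chips, $\kappa_c$ have color $c$, so $\kappa_c=0$ for blunt $c$.

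With $z^+=\max\{z,0\}$ and $c$ ranging over the two neutral colors, put
$$E_c=(p_c-\kappa_c)^++(\min\{p_c,\nu\}-\kappa_c)^+,\qquad E=\max_cE_c,\qquad F=p+2j+\min\{j,\nu\},$$
$$L_1=s+\lambda-\tau,\qquad L_2=2(s+\lambda)-\tfrac f2-\kappa,\qquad \Phi=L_1+E,\qquad\Psi=L_2+F.$$
Then $\mathscr A$ is **strong** if $\lambda\ge0$ and at least one of $\Phi\ge0$ and $\Psi>0$ holds. They are **weak** if $\tau\ge1$ and they are not strong.

Informally, the attacker needs $\tau$ threats and can afford to spend $\lambda$ guards without a threat. The quantity $\Phi$ compares the supply of bases with $\tau$. The quantity $\Psi$ compares the cost of destroying those bases with the defender's stock of sharp chips.

Note that $f\le s$, and that $\Psi+f/2$ is an integer. Both $E$ and $F$ are nondecreasing in $\nu$ and in each $p_c$, and nonincreasing in each $\kappa_c$.

**Lemma 2.4.**

(a) *$\mathscr A$ holds $\tau+\lambda+1$ more guards than $\mathscr D$, and $q-p=2\tau+\lambda$.*

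(b) *If $\lambda\ge0$ and $\tau\le0$, then $\Phi\ge0$.*

(c) *If $\lambda\ge0$, $\Phi<0$ and $\mathscr D$ holds no blunt chip, then $\Psi<0$.*

*Proof.* A hand has $W-T$ guards and $2T-W$ neutral chips, which gives (a). Part (b) is immediate.

In (c) we have $\tau\ge1$, so $\kappa=q=p+2\tau+\lambda>0$. Hence at most one color is blunt, and $E\ge j+\min\{j,\nu\}$. It follows that
$$\Psi=2s+\lambda-2\tau-\tfrac f2+2j+\min\{j,\nu\}\le2\Phi<0.\qquad∎$$

Our aim is the following statement.

> Suppose two players remain, $k\ge N$, and $\mathscr B$ is active. Then $\mathscr B$ has a winning strategy if and only if at least one of these conditions holds.
>
> **(I)** By moves that keep the turn (possibly none), $\mathscr B$ can reach a state in which they are strong once all $r$-piles, except at most one of their choice, are credited. If $\mathscr R$ holds no guard in that state, nothing is credited.
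>
> **(II)** $\mathscr B$ can finish their round so that $\mathscr R$ is weak however $\mathscr R$ collects. If the pass gives $\mathscr R$ a capture, the choice of its discard counts as part of the collection.

## 3 States with a Clear Lead

We begin with a weighted version of the counting argument for type I boards in [1].

It will be convenient to allow the losing player one fictitious pass, called a *gift*: they donate a hostage and hand over the move.

Let $T^*$ and $W^*$ be the size and weight of the hand of $\mathscr X$, after crediting all $x$-piles if $\mathscr X$ holds a guard.

**Proposition 3.1.** *The opponent $\mathscr Y$ of $\mathscr X$ wins in each of these situations.*

(a) *$\mathscr X$ is active, $T_{\mathscr Y}\ge T^*$ and $W_{\mathscr Y}\ge W^*-1$.*

(b) *$\mathscr Y$ is active, $T_{\mathscr Y}\ge T^*+1$ and $W_{\mathscr Y}\ge W^*$.*

(c) *$\mathscr Y$ is active, and $T_{\mathscr Y}\ge T^*+1$ and $W_{\mathscr Y}\ge W^*+1$ when one $x$-pile $\pi$ is left uncredited.*

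*Moreover, every pass or gift from (a) leads to (b) or (c).*

*Proof.* A move of $\mathscr X$ that keeps the turn creates no $x$-pile and increases neither $T^*$ nor $W^*$. So it preserves (a).

A pass with a neutral chip lowers both numbers by at least one, and a pass with a hostage or a gift gives $\mathscr Y$ a guard. These lead to (b). A pass with a guard leads to (c), where $\pi$ is the played pile.

In (b), $\mathscr Y$ passes with a neutral chip on an empty pile if they hold one, and this restores (a). Otherwise they pass with a guard. Afterwards $W_{\mathscr Y}=2T_{\mathscr Y}\ge2T^*\ge W^*$, so (a) holds again.

In (c), we may assume that $\mathscr X$ holds a guard, since (b) applies otherwise. If $\mathscr Y$ holds a guard, putting it on $\pi$ restores (a). If not, then $T_{\mathscr Y}=W_{\mathscr Y}\ge W^*+1\ge T^*+2$. In that case $\mathscr Y$ covers $\pi$ with a neutral chip and passes with another on an empty pile, which restores (a). Thus $\mathscr Y$ can always complete their round. ∎

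In particular, if $\mathscr A$ is active and has $\tau\ge1$ and $\lambda<0$ after the standard collection, then (a) holds with $\mathscr X=\mathscr A$.

## 4 States Where the Active Player Is Weak

Call a change of state *harmless* if it increases none of $\lambda,\Phi,\Psi$ and does not decrease $\tau$. Such a change preserves both the property that $\mathscr A$ is weak and the property that $\mathscr A$ is not strong.

**Lemma 4.1.** *The following changes are harmless.*

1. *$\mathscr A$ loses chips, or $\mathscr D$ gains chips.*
2. *A $d$-pile or an $a$-singleton is removed.*
3. *$\mathscr A$ places a neutral chip, or places a hostage without a capture.*
4. *$\mathscr A$ loses a guard and an $a$-singleton is added.*

*Proof.* None of these changes increases $\lambda,\nu,E$ or $F$, and none decreases $\tau$. It remains to check $L_1$ and $L_2$. This is immediate for items 1 and 4, and for the removal of an $a$-singleton.

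Removing a $d$-pile, or putting a hostage on a base, lowers $s$ by one and $f$ by at most one. A hostage placed elsewhere leaves $s$ unchanged and does not lower $f$.

A neutral chip lowers $\lambda$ by one. It either raises $s$ by one without lowering $f$, or does not raise $s$ and lowers $f$ by at most one. ∎

Suppose $\mathscr A$ is about to pass on a pile $\pi$, or to make a gift, in a state $P$. We define an auxiliary state $\widehat P$ and a set of piles called the *reserve*.

If $\mathscr A$ holds no guard, then $\widehat P=P$ and the reserve is empty. Otherwise, the reserve consists of the long $a$-piles other than $\pi$. We obtain $\widehat P$ by crediting the reserve and, if $\pi$ is a long $a$-pile, cutting $\pi$ down to its top chip. By items 1 and 4 of Lemma 4.1,
$$\widehat P\text{ arises from the standard collection in }P\text{ by harmless changes.}\tag{2}$$

**Lemma 4.2.** *Suppose $\mathscr A$ is weak in $\widehat P$. After the pass or gift, either $\mathscr D$ has a winning strategy, or $\mathscr D$ has a round after which $\mathscr A$ is weak and there is no long $a$-pile.*

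We first find a reply as if the state were $\widehat P$, and then extend it by covering reserve piles.

*Proof.* If $\lambda<0$ in $\widehat P$, the pass or gift leads from $\widehat P$ to situation (b) or (c) of Proposition 3.1. In the actual state $T^*$ and $W^*$ are no larger, so $\mathscr D$ wins.

Assume from now on that $\lambda\ge0$, $\tau\ge1$, $\Phi<0$ and $\Psi\le0$ in $\widehat P$. By Lemma 2.4(a), $\mathscr A$ holds a guard, so $\widehat P$ has no long $a$-pile. The same lemma and the inequalities for $\Phi$ and $\Psi$ give
$$\tau>s,\qquad q\ge p+2\tau,\qquad\kappa\ge p+\tfrac32s.\tag{3}$$

A *spare* is a blunt chip of $\mathscr D$, if they hold one. Otherwise it is a chip of a color $c$ with $\kappa_c>p_c$. A spare exists whenever $q>p$, and spending it leaves the formula for $E$, as a function of $\nu$, unchanged. By Lemma 2.4(c), we need not check $\Psi$ when $\mathscr D$ has no blunt chip. So in every computation of $\Psi$ we may assume that the spare is blunt.

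We show that $\mathscr D$ can keep $\mathscr A$ weak. The changes listed are the combined effect of the pass and the reply.

**Case 1: a gift, or a hostage on a $d$-pile.** Up to harmless changes, $\mathscr A$ loses a hostage and $\mathscr D$ gains a guard. Then $\mathscr D$ passes with a spare on an empty pile. This lowers $\lambda$ and $\nu$, and leaves $\tau$ and $s$ unchanged. Neither $\Phi$ nor $\Psi$ increases.

**Case 2: a guard on an empty pile.** Again $\mathscr D$ passes with a spare on an empty pile. Then $\lambda$ falls by one and $s$ rises by one, while $\tau$ and $\nu$ are unchanged. So $\Phi$ and $\Psi$ are unchanged.

**Case 3: a guard on a base $\pi$.** By (3), we have $\tau\ge2$, $q\ge p+4$ and $\kappa\ge p+2$. Hence some sharp color $c$ has $\kappa_c\ge p_c+2$. To see this, use the bound on $\kappa$ if one color is sharp, and the bound on $q$ if both are.

The default reply is to put two $c$ chips on $\pi$. The first keeps the turn, and the second destroys the pile and passes. This lowers $\tau$ and $s$ by one, and preserves $\lambda,\nu,E,F$ and $\Phi$. It raises $\Psi$ by $\frac12$ if $\pi$ was fragile, and preserves $\Psi$ otherwise.

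So the default reply works unless $\pi$ was fragile, $\Psi$ was $0$, and $\mathscr D$ holds a blunt chip. In that situation $f$ was even, so there is another fragile pile $\pi'$.

* If $\pi'$ is a $d$-pile, $\mathscr D$ captures it before making the default reply. The capture is harmless and lowers $\Psi$ by at least $\frac32$.
* Otherwise the top of $\pi'$ has color $c$, which is the only sharp color. Then $\mathscr D$ instead covers $\pi$ with a blunt chip and passes by capturing $\pi'$ with a $c$ chip. Now $\tau,s,\kappa$ fall by one and $f$ falls by two, so $\Phi$ and $\Psi$ are unchanged.

**Case 4: a neutral capture.** Here $\mathscr D$ passes with a spare on an empty pile. Then $\lambda,\tau,\nu,s$ are unchanged, $p$ falls by one, and $f$ falls by at most one. Neither $\Phi$ nor $\Psi$ increases.

**Case 5: a neutral chip of color $c$ on $\pi$, without capture.** The reply is one neutral chip, so $\lambda$ and $\tau$ are unchanged. The conditions below refer to the values before the pass.

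Suppose first that $\kappa_c\ge p_c$, or that $\pi$ is an $a$-singleton and $\kappa_c\ge1$. Then $\mathscr D$ passes by capturing the pile with a $c$ chip. In the first situation $E_c$ remains zero. In the second, $p_c,\kappa_c,\nu$ all fall by one, so $E_c$ is unchanged. In $\Psi$, the decreases of $p$ and $\kappa$ cancel. If $\pi$ was a base, its removal lowers $L_1$ and $L_2$ further. So neither $\Phi$ nor $\Psi$ increases.

In the remaining situations $p_c>\kappa_c$. Since $\kappa\ge p$, the other neutral color $c'$ has $\kappa_{c'}>p_{c'}$. Thus $c'$ is sharp, and $E=E_c$ even after $\mathscr D$ spends a $c'$ chip. We need to check $\Psi$ only when $c$ is blunt.

* Suppose $\pi$ is an $a$-singleton, so that $\kappa_c=0$. Then $\mathscr D$ passes with a spare on an empty pile. Now $s$ rises by two, while $p_c$ and $\nu$ fall by one. So $E$ falls by two and, if $c$ is blunt, $F$ falls by four.
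* Otherwise $\mathscr D$ passes with a $c'$ chip. It goes on $\pi$ if $\pi$ was empty, and on an empty pile if $\pi$ was a base. Now $s$ rises by one, $\kappa$ falls by one, and $f$ does not fall. So $L_1$ rises by one and $L_2$ by at most three. Meanwhile $E$ falls by at least one and, if $c$ is blunt, $F$ falls by at least three.

Again neither $\Phi$ nor $\Psi$ increases.

**The reserve.** After the reply, $\mathscr A$ is weak with the reserve credited, and there is no long $a$-pile outside the reserve. As long as $\lambda\ge0$ and the reserve is nonempty, we extend the reply. Before passing, $\mathscr D$ also covers one reserve pile with a spare, and that pile leaves the reserve. This move keeps the turn, and the spare exists by Lemma 2.4(a).

Each extension costs $\mathscr A$ at least one credited guard, costs $\mathscr D$ one neutral chip, and adds one base. So $\lambda$ and $\nu$ fall by at least one, $\tau$ does not fall, and $s$ rises by at most one. Hence $\mathscr A$ stays weak.

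If the process stops with $\lambda<0$, the actual state satisfies Proposition 3.1(a). Otherwise the reserve is empty. The actual state then differs from the one we tracked only in chips buried in $\pi$, which affect no parameter. ∎

**Proposition 4.3.** *If $\mathscr A$ is active and is weak however they collect, then $\mathscr D$ wins.*

*Proof.* We check that moves that keep the turn preserve the hypothesis. This is clear for the capture of a long $a$-pile. A move that touches no long $a$-pile commutes with collecting, and is harmless by Lemma 4.1.

The only other move is a hostage on a long $a$-pile $\pi$. If $\mathscr A$ has no guard, Lemma 4.1 applies directly. Otherwise the same parameters result if $\mathscr A$ captures $\pi$, loses the chips so gained, and puts the hostage on the emptied pile. Each of these steps preserves the hypothesis.

When $\mathscr A$ passes, (2) allows us to apply Lemma 4.2. So $\mathscr D$ either has a winning strategy or completes a round that restores the hypothesis. ∎

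Consequently, $\mathscr D$ wins in both alternatives of Lemma 4.2.

## 5 States Where the Active Player Is Strong

The defender may postpone captures and choose the discards later. The next statement allows for this.

**Proposition 5.1.** *Let $\mathscr A$ be active in $P$, and let $\mathcal U$ be a set of $d$-piles. Suppose that the following hold in $P^{\mathcal U}$:*

(i) *$\mathscr A$ is strong;*

(ii) *$\mathscr D$ holds no guard, or there is at most one $d$-pile.*

*Then $\mathscr A$ wins from $P$.*

We show that $\mathscr A$ can maintain (i) and (ii), for a shrinking set $\mathcal U$, until Proposition 3.1 applies.

*Proof.* All parameters are computed with $\mathcal U$ credited. We record changes as vectors $(\Delta\lambda,\Delta\nu,\Delta L_1,\Delta L_2)$, compared coordinatewise. The attacker always makes standard discards.

**Preparation.** First $\mathscr A$ collects. Each capture gains a guard and removes one base, so its effect is at least $(2,2,2,2)$.

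Next, as long as $\mathscr A$ holds a neutral chip and $\mathcal U$ contains a long pile, $\mathscr A$ covers that pile with the chip. This keeps the turn, and the pile leaves $\mathcal U$. The defender loses at least one credited guard, and one base appears. The effect is at least $(1,1,2,4)$ for a blunt chip and $(1,1,2,\frac72)$ for a sharp one. Meanwhile $E$ falls by at most two, and $F$ falls by at most four or one, respectively.

So (i) and (ii) persist, and now
$$\mathcal U\text{ contains a long pile only if }p=0,\text{ in which case }E=0.\tag{4}$$

If $\tau\le0$, then $T_{\mathscr A}\ge T_{\mathscr D}+1$ and $W_{\mathscr A}\ge W_{\mathscr D}+2$. By (ii), the actual state satisfies Proposition 3.1(b) or (c) with $\mathscr Y=\mathscr A$. So assume $\tau\ge1$. By Lemma 2.4(a), $\mathscr A$ holds at least two guards.

**The defender's moves.** If $\mathscr D$ holds a guard in $P^{\mathcal U}$, the pass chosen below leaves no $d$-pile outside $\mathcal U$. Thus $\mathscr D$ can use a guard to capture only piles of $\mathcal U$. Also, (ii) holds again after the round of $\mathscr D$, because only its last move can create a $d$-pile.

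If $\mathscr D$ plays on a pile of $\mathcal U$ without capturing it, we first *release* the pile, that is, we remove it from $\mathcal U$ and withdraw its credit.

Spending a neutral chip raises $\lambda$ by one and lowers $\tau$ by one. Spending a guard raises $\lambda$ by two and lowers $\tau$ by one. Accounting also for $s$, $f$ and $\kappa$ gives the following lower bounds.

| Row | Event in the round of $\mathscr D$ | Effect is at least |
|---|---|---|
| 1 | neutral chip on an empty pile | $(1,1,3,4)$ |
| 2 | neutral chip on a nonempty pile, no capture | $(1,1,2,2)$; if sharp, $(1,1,2,\frac52)$ |
| 3 | neutral capture | $(1,1,1,0)$; if sharp, $(1,1,1,\frac32)$ |
| 4 | guard, no capture | $(2,2,3,\frac72)$ |
| 5 | hostage on an $a$-pile | $(2,2,3,4)$ |
| 6 | release | $(0,0,1,\frac32)$ |
| 7 | any other move | $(0,0,0,0)$ |

In rows 2, 4 and 5, subtract one from the second coordinate if the chip lands on an $a$-singleton. For row 5, note that $\mathscr A$ gains one guard from a singleton, or gains at least two guards and loses one base.

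Row 7 includes the capture of a pile of $\mathcal U$, which then leaves $\mathcal U$. With the standard discard, the credited state does not change. With another discard, $\mathscr D$ gains the standard chip and loses a chip that comes no earlier in the order of Definition 2.2. There are three possibilities.

* The gained chip is a hostage. Such a chip affects no parameter, so $\mathscr D$ simply loses a chip.
* Both chips are neutral. Then $\lambda$ and $\tau$ are unchanged, and $\kappa$ does not rise.
* A neutral chip replaces a guard. Then $\lambda$ rises by one, $\tau$ is unchanged, and $\kappa$ rises by at most one.

Each satisfies row 7. A nonstandard discard is the only way for a $\kappa_c$ to rise, and by (4) it can occur only if $E$ was zero after the preparation. No move of $\mathscr D$ lowers a $p_c$.

By Lemma 2.1, $\mathscr D$ cannot pass with a neutral chip on an $a$-singleton, or with a blunt capture. Hence
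$$\text{every pass of }\mathscr D\text{ has effect at least }(1,1,1,\tfrac32).\tag{5}$$

We now choose the pass of $\mathscr A$. Note that if $f=0$, then $\Psi$ is an integer, so the inequality $\Psi>0$ survives a loss of $\frac12$.

**Case 1: $s\ge1$.** The attacker puts a guard on a base $\pi$. They prefer a fragile $d$-pile, then any fragile pile, then any base. If there is no base, they first make one by putting a hostage on an empty pile. The effect is $(-2,-2,-3,-\frac72)$ if $f\ge1$, and $(-2,-2,-3,-4)$ if $f=0$.

If the first chip that $\mathscr D$ puts on $\pi$ is a guard or a hostage, row 4 or 5 applies. If it is neutral, it keeps the turn, so we gain both row 2 and (5). If $\mathscr D$ leaves $\pi$ alone, then $\mathscr A$ still has a guard and captures $\pi$ at the start of their next round. We then gain $(2,2,2,2)$ and (5).

In every event we gain at least $(2,2,3,\frac72)$. So $\lambda,\nu,E,F$ and $\Phi$ do not fall. Also, $\Psi$ falls by at most $\frac12$, and only if $f$ was zero. Thus (i) is restored.

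**An observation for $s=0$.** In the two remaining cases, every nonempty pile outside $\mathcal U$ is an $a$-singleton before $\mathscr A$ passes. In particular $f=0$. Call the pass of $\mathscr D$ *direct* if it puts a neutral chip immediately on a neutral chip with which $\mathscr A$ has just passed. We claim that
$$\text{a round of }\mathscr D\text{ whose pass is not direct has effect at least }(1,1,3,\tfrac72).\tag{6}$$

This is clear if the pass belongs to row 1, 4 or 5. Otherwise it is a neutral chip on a nonempty pile whose top is not $a$. If the top is $d$, the pile is released, and rows 6 and 2 give (6). If the top is neutral, $\mathscr D$ placed it earlier in this round, with effect at least $(1,0,2,2)$. Adding (5) gives (6).

**Case 2: $s=0$ and $\lambda\ge1$.** The attacker puts a guard on an empty pile, with effect $(-2,-1,-3,-4)$. By (6), the total effect is at least $(-1,0,0,-\frac12)$. So $\lambda$ stays nonnegative, $E$ and $F$ do not fall, and (i) is restored.

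**Case 3: $s=\lambda=0$.** Here $L_1<0$ and $L_2\le0$, so (i) forces $p\ge1$. If $\Phi\ge0$, choose $c$ with $E_c=E>0$; we will preserve $\Phi\ge0$. Otherwise choose the color $c$ of a neutral chip of $\mathscr A$, blunt if possible; we will preserve $\Psi>0$.

The attacker passes with a $c$ chip. It goes on an $a$-singleton if there is one, and we set $\varepsilon=1$. Otherwise it goes on an empty pile, and we set $\varepsilon=0$. The effect is $(-1,-1-\varepsilon,-1,0)$ if $c$ is blunt. If $c$ is sharp, the last coordinate is $-\frac12$.

By (5), after the round of $\mathscr D$ we have $\lambda\ge0$, and $\nu$ has fallen by at most $\varepsilon$. If $\varepsilon=0$, then $\nu$ was zero. Therefore $E_c$ falls by at most $1+\varepsilon$. Likewise $F$ falls by at most $3+\varepsilon$ if $c$ is blunt, and by at most one if $j=0$.

*Preserving $\Phi\ge0$.*

* If the pass is not direct, $L_1$ rises by at least two in total, which offsets the fall of $E_c$.
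* If it is a direct capture, $L_1$ does not fall. Also $\kappa_c$ falls by at least one, while $p_c$ and $\nu$ fall by at most one. So $E_c$ does not fall.
* If it is direct without a capture, then $\varepsilon=0$ by Lemma 2.1. By row 2, $L_1$ rises by at least one in total, which suffices.

*Preserving $\Psi>0$.* If $c$ is sharp, then $j=0$, and (5) gives $\Delta\Psi\ge-\frac12-1+\frac32=0$. Suppose then that $c$ is blunt, so that a direct pass is not a capture.

* If the pass is not direct, then $\Delta\Psi\ge-4+\frac72=-\frac12$.
* If it is direct and uses a sharp chip, then $\varepsilon=0$ and $\Delta\Psi\ge-3+\frac52=-\frac12$.
* If it is direct and uses a blunt chip, then both neutral colors are blunt. In the resulting state $\kappa=0$ and $s\ge1$, so $\Psi\ge2s-\frac f2>0$.

Thus $\mathscr A$ can always complete their round and restore (i) and (ii). ∎

## 6 Final Theorem

**Theorem 6.1.** *Suppose two players remain, with chips of up to four colors, and $k\ge N$. Fix any assignment of sharp and blunt colors. If $\mathscr B$ is active, then $\mathscr B$ has a winning strategy if and only if (I) or (II) holds. Otherwise $\mathscr R$ has one.*

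*Proof.* Condition (I) suffices by Proposition 5.1 with $\mathscr A=\mathscr B$. Condition (II) suffices by Proposition 4.3 with $\mathscr A=\mathscr R$.

Suppose both fail, and consider any round of $\mathscr B$. Let $P$ be the state just before the pass, and let $\pi$ be the played pile. If $\mathscr R$ holds no guard in $P$, put $\mathcal U=\emptyset$. Otherwise let $\mathcal U$ consist of all $r$-piles, omitting $\pi$ if the pass uses a guard.

Let $P'=\widehat{P^{\mathcal U}}$, formed as in Section 4 with $\mathscr A=\mathscr B$. Collecting keeps the turn, so the failure of (I) and (2) show that $\mathscr B$ is not strong in $P'$.

**Case 1: $T_{\mathscr B}\le T_{\mathscr R}$ in $P'$.** Then $\mathscr B$ is weak in $P'$. After the pass, $\mathscr R$ captures the piles of $\mathcal U$ with standard discards. This includes the forced capture if the pass put a hostage on one of them. The resulting state arises from $P^{\mathcal U}$ by a gift in that event, and by the same pass otherwise. So $\mathscr R$ wins by Lemma 4.2 and Proposition 4.3.

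**Case 2: $T_{\mathscr B}>T_{\mathscr R}$ in $P'$.** Suppose $\mathscr R$ held no guard in $P$. Then $\mathscr B$ could make the standard collection and pass on an empty pile. This would leave $W_{\mathscr R}=T_{\mathscr R}\le T_{\mathscr B}\le W_{\mathscr B}$, so (II) would hold. Hence $\mathscr R$ holds a guard.

Let $Q$ be the state after the actual pass. Let $\mathcal V$ consist of the $b$-piles of $P$ other than $\pi$, or be empty if $\mathscr B$ holds no guard in $P$. By capturing these piles first, $\mathscr B$ could have ended the round in $Q^{\mathcal V}$. Since (II) fails, $\mathscr R$ can collect in $Q^{\mathcal V}$ so as not to be weak.

Compare the collected state with $P'$. If the pass used a guard or a neutral chip, $T_{\mathscr B}$ is smaller by one and $T_{\mathscr R}$ is no larger. If it used a hostage, $T_{\mathscr B}$ is the same and $T_{\mathscr R}$ is larger by at most one. Either way $T_{\mathscr R}\le T_{\mathscr B}$. Since $\mathscr R$ is not weak, $\mathscr R$ is strong.

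Moreover, in $Q^{\mathcal V}$ either $\mathscr B$ holds no guard, or the played pile is the only possible $b$-pile. So $\mathscr R$ makes the same collection in $Q$ and wins by Proposition 5.1, applied with the set $\mathcal V$. ∎

### 6.1 Special Cases

**Two colors.** Without neutral chips, $\lambda\ge0$ is equivalent to $\tau\le0$. A player is then strong if they hold more guards than their opponent, and weak otherwise. A round that satisfies (II) satisfies (I) just before its pass. For (I), the best choice is to collect and to leave uncredited the long $r$-pile with the most red chips. This gives exactly (1).

**A closed form.** Suppose there is no long $b$-pile and no $r$-pile, and $T_{\mathscr B}\le T_{\mathscr R}$. By Propositions 4.3 and 5.1, the active player $\mathscr B$ wins if and only if they are strong.

For instance, let $\mathscr B$ hold $m$ guards against $q\ge m$ green chips, on an empty board. If green is sharp for $\mathscr R$, then $\mathscr B$ wins exactly when $2q\le3m-3$. If it is blunt, then $\mathscr B$ wins exactly when $q\le2m-3$. Section 1.3 is the case $m=4$, $q=5$.

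**Small boards.** Formula (1) holds for every $k$, but Theorem 6.1 needs some hypothesis on $k$. Let $k=1$, and let the only pile be an $r$-singleton. Let $\mathscr B$ hold two green chips, blunt for $\mathscr B$, and let $\mathscr R$ hold nothing. Then $\mathscr B$ is strong, yet cannot pass and loses.

### 6.2 Computing the Winner

**Theorem 6.2.** *Under the hypotheses of Theorem 6.1, the winner can be found in time polynomial in $N$.*

*Proof.* We may take $k=N$. The *type* of a pile consists of its top color, its highest live color, and its number of chips of each color. There are $O(N^4)$ types, and the effect of a move on a pile depends only on its type.

Before passing, $\mathscr B$ never creates a $b$-pile, so their captures with guards can be made first. Their discards and donations from the hand can wait until just before the pass. The other moves that keep the turn commute when they are on different piles.

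A round, or its beginning, therefore amounts to one sequence of moves for each pile, together with the numbers of chips given up. There are only three constraints:

* capturing a $b$-pile requires a guard in the initial hand;
* at most one sequence ends with a pass;
* in each color, the chips spent do not exceed the initial hand plus the gains.

For each pile, a graph search lists the polynomially many outcomes. An outcome records the chips gained, the chips spent, the final type, and whether a pass occurred.

Both tests depend on these outcomes through a bounded number of sums, each $O(N)$. The sums are the chips gained and spent in each color, the numbers of singletons and of long piles with each top color, the standard credits, and the numbers of passes and of uncredited $r$-piles.

For (II), we also record the total contents of the piles that $\mathscr R$ would capture. For each set of colors, we record how many of these piles contain exactly those colors. These data determine the polynomially many possible results of collecting.

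Now scan the piles, storing all attainable vectors of partial sums. Finally, test each vector with each choice of chips given up. ∎

Formula (1) can be evaluated in time polynomial in the number of digits of the chip counts. Unless $\mathrm P=\mathrm{NP}$, no criterion for three colors under the Special Rule has this property.

**Theorem 6.3.** *Consider two players, three colors, unlimited piles and the Special Rule. Let hands be given by binary counts, and let piles be written as $(b,g)^u(b,r)^v$ with binary exponents, where $g$ is green. Then deciding whether the active player wins is NP-hard.*

*Proof.* Given nonnegative integers $x_1,\dots,x_\ell,z$ and $1\le h<\ell$, consider the question whether $x_I:=\sum_{i\in I}x_i$ equals $z$ for some set $I$ of $h$ indices. This is NP-complete, because Subset Sum [2] reduces to it by padding with zeros.

Let $M=100(z+\ell+\sum_ix_i)$. Make $\mathscr B$ active and the heir of green, so that green is sharp for $\mathscr R$. The nonempty piles, read from the bottom, are
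$$\rho_i=(b,g)^{M-5x_i}(b,r)^{M+3x_i},\qquad1\le i\le\ell.$$
Give $\mathscr R$ one guard and $z$ green chips. Give $\mathscr B$
$$2+z+\tfrac32hM\text{ guards},\qquad\ell-h-1\text{ green chips},\qquad\tfrac12hM-2z-\ell+h\text{ hostages}.$$
Crediting $\rho_i$ adds $2M-2x_i$ to $T_{\mathscr R}$ and $3M+x_i$ to $W_{\mathscr R}$.

Suppose $\mathscr B$ covers $\ell-h-1$ piles with green chips and leaves one more uncredited. Let $I$ index the $h$ credited piles. Then $s=\frac12hM-2z$ and $E=0$, and substitution gives
$$\lambda=z-x_I,\qquad\Phi=x_I-z.\tag{7}$$
So a solution $I$ yields (I).

Conversely, only a green chip can be put on an $r$-pile without passing. So at least $h+1$ of the $\rho_i$ are untouched before the pass. After any round, $\mathscr R$ can collect at least $h$ of them and reach $T_{\mathscr R}>T_{\mathscr B}$, by the choice of $M$. Thus (II) fails.

Suppose (I) holds. If $h+1$ untouched piles were credited, then $\lambda\le z+\ell-3M<0$. Hence all green chips of $\mathscr B$ went on distinct piles $\rho_i$, and exactly $h$ untouched piles are credited. Let $I$ index them.

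Now $E=0$ and $s\le\frac12hM-2z$. Also, the hand of $\mathscr R$ contains the one used in (7). So $\lambda\le z-x_I$ and $\Phi\le x_I-z$. By Lemma 2.4(c), being strong requires both $\lambda\ge0$ and $\Phi\ge0$. Therefore $x_I=z$, and Theorem 6.1 completes the reduction. ∎

## 7 Conclusion

On a board with at least as many piles as chips, the winner of So Long Sucker under optimal play can be computed efficiently as soon as the second player is eliminated. The proofs also supply winning strategies, under either convention for neutral captures.

Two questions remain. The first concerns neutral chips on boards with few piles, where a player may have no pile on which to pass. The second is the three-player game. Theorem 6.1 now gives the outcome after any elimination in that game, but the bargaining that precedes the elimination is not addressed here.
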